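# Primal and Dual Ensembles of Classifiers: a Compression Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers can be ensembled by averaging their probabilities (primal ensembling) or their logits (dual ensembling). Gupta et al. (2022) observed that primal ensembling lowers the bias under the cross-entropy loss, which dual ensembling cannot do, and suggested that this contributes to its success. We determine how much each operation is worth. Let $\rho$ be the log Shtarkov sum of the model class per training point, that is, the regret per symbol of the best code for the labels. For every class, training algorithm and data distribution, we bound the gap between the expected test loss of slightly smoothed predictions and the expected training loss. For a fixed number of labels, and up to logarithms, the gap is at most $\rho^{1/2}$ for one model, $\rho^{2/3}$ for a dual ensemble, and $\rho$ for a primal ensemble. Two members trained on disjoint data suffice, all three exponents are sharp, and the shortfall of dual ensembles is already present in their bias. For exchangeable data, it follows that averaging two maximum likelihood fits is nearly minimax optimal for each individual class. No assumption of boundedness, realizability, convexity or metric entropy is needed.

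## 1 Introduction

Training a classifier several times and averaging the predicted probabilities is a dependable way to lower its test cross-entropy (Lakshminarayanan et al., 2017). The classical explanation is that averaging reduces variance. Gupta et al. (2022) showed that this explanation is incomplete. It describes *dual* ensembling, which averages logits and preserves the bias. The usual *primal* ensembling also changes the bias. They proved that the change can have either sign, found that in practice it is a decrease, and conjectured that this decrease is one reason why ensembles of classifiers work.

To settle whether primal ensembling has a real advantage, one must use the fact that the members were fitted to data. We therefore compare the test loss of an ensemble with the training loss of its members.

We measure the model class by the Shtarkov sum, whose logarithm is the exact minimax regret for compressing the labels of $n$ given inputs. Writing $\rho$ for this regret divided by $n$, we obtain the following rates, up to logarithms and for a fixed number of labels.

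| Smoothed predictor | Worst-case test loss minus training loss |
|---|---|
| One model | $\rho^{1/2}$ |
| Dual ensemble | $\rho^{2/3}$ |
| Primal ensemble | $\rho$ |

The difficulty is that the Shtarkov sum does not control uniform convergence of the loss. It gives little weight to labels that the models consider unlikely, yet under misspecification these labels may be frequent and may dominate the cross-entropy. We overcome this with a coding argument. Overfitting at a label of probability $t$ is charged about $\rho/t$, and mixing in a small amount of the uniform distribution refunds that charge.

**Contributions.**

- We bound the generalization gap of any algorithm by the Shtarkov sum and the disagreement between two runs (Theorem 3.3).
- Primal ensembling cancels the disagreement and attains the rate $\rho$ (Theorem 5.1). Ensembling over seeds alone does so too, if the seeds account for a constant share of the disagreement (Corollary 5.2).
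- Dual ensembling attains $\rho^{2/3}$. No choice of members, convex weights or smoothing level improves this exponent (Theorems 5.4 and 5.5).
- Primal ensembling of maximum likelihood fits leaves a bias at most about $\rho$ above the approximation error. For the same members, dual ensembling can leave about $\sqrt\rho$ (Corollary 5.6).
- For exchangeable data, one tuning-free primal ensemble is nearly minimax optimal for every class (Theorem 6.1).

## 2 Related work

**Bias, variance and diversity.** The decomposition of the cross-entropy into bias and variance is due to Heskes (1998), and Pfau (2013) extended it to Bregman divergences. Gupta et al. (2022) used it to compare primal and dual ensembles. That an ensemble improves on its average member by a diversity term goes back to Krogh and Vedelsby (1995); see Wood et al. (2023). Masegosa (2020) combines such a term with PAC-Bayesian bounds.

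**Aggregation.** Selecting one of finitely many models gives a slow rate, whereas mixing them gives a fast one (Juditsky et al., 2008). The star algorithm of Audibert (2007) obtains the fast rate with two models, and Liang et al. (2015) analyzed it by offset symmetrization, which we also use. Closest to our work, Vijaykumar (2021) bounds the log loss of a smoothed star estimator by the entropy of the loss class. That estimator finds its second member by optimizing over mixtures with the first. Our members are trained separately by an arbitrary algorithm, and Remark 3.5 shows what is lost by passing through uniform convergence.

Saad and Blanchard (2023) exploit the midpoint of two randomly sampled experts in online prediction. For the realizable 0–1 loss, simple votes of empirical risk minimizers are optimal (Larsen, 2023; Aden-Ali et al., 2024). Our lower bound uses the flatness of the logistic loss at confident mistakes, as in Hazan et al. (2014). Uniform smoothing is standard (Foster et al., 2018).

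**Shtarkov sums.** Shtarkov (1987) identified the optimal code as normalized maximum likelihood. Combined with the transductive online-to-batch conversion of Qian et al. (2024), this code gives excess risk of order $\rho$, but it involves a maximum likelihood fit for every possible labeling. We reach this rate, up to logarithms and the number of labels, with two fits to the observed labels. Grünwald and Mehta (2019) bound risks by the Shtarkov integral of a distribution-dependent transform of the class, with fast rates under a central or Bernstein condition. Bilodeau et al. (2023) treat well-specified conditional density estimation, and Jia et al. (2025) bound Shtarkov sums by square-root entropy.

## 3 Generalization and disagreement

Below, $C$ and $c$ are positive universal constants, and suprema are assumed measurable. The lower bounds of Theorems 5.5 and 6.1 are proved in Appendix A.

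### 3.1 Preliminaries

A classifier $h$ maps each input $x$ to a distribution on $K\ge2$ labels. For $z=(x,y)$, write $h(z)=h(y\mid x)$ and $\ell(h,z)=-\log h(z)$. Let $\mathcal F$ be any nonempty class of classifiers. Zero probabilities are allowed.

**Definition 3.1 (Shtarkov sum).** For inputs $\mathbf x=(x_1,\dots,x_k)$, let
$$
\Sigma(\mathbf x)=\sum_{\mathbf y\in[K]^k}\ \sup_{h\in\mathcal F}\prod_{i=1}^k h(y_i\mid x_i),
\qquad
\mathrm{Sh}_k=\sup_{\mathbf x}\log\Sigma(\mathbf x).
$$
Dividing each summand by $\Sigma(\mathbf x)$ gives the normalized maximum likelihood distribution $\nu_{\mathbf x}$.

Summing out the last label shows that $\mathrm{Sh}_k$ is nondecreasing in $k$. Splitting the product shows that it is subadditive. Hence
$$
\mathrm{Sh}_k\le(1+k/n)\,\mathrm{Sh}_n. \tag{1}
$$

The data are $3n$ exchangeable points, divided into blocks $S=(Z_i)$, $S'=(Z_i')$ and $S''=(Z_i'')$ of size $n$. This covers i.i.d. sampling and random splits of a fixed dataset. An arbitrary algorithm $A$ with values in $\mathcal F$, run with independent seeds, produces
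$$
p=A(S,\xi),\qquad q=A(S',\xi').
$$
The test point $Z$ is any fixed member of $S''$. We write
$$
\mathrm{Train}=\mathbb E\,\frac1n\sum_{i=1}^n\ell(p,Z_i),
\qquad
\mathrm{Test}(g)=\mathbb E\,\ell(g,Z).
$$

For i.i.d. data, $L(h)$ denotes the population loss of a fixed classifier. If $A$ maximizes the likelihood, then $\mathrm{Train}\le\inf_{\mathcal F}L$, so a bound on $\mathrm{Test}-\mathrm{Train}$ also bounds the excess risk. Any optimization error simply adds to that bound.

Smoothing at level $a$ replaces $h$ by
$$
h^a=\frac{h+a}{1+Ka}.
$$
It is applied only at prediction time.

**Definition 3.2 (Admissible smoothing).** Fix $\rho>0$ with $\mathrm{Sh}_n\le n\rho$. For $a>0$, set
$$
B=1+\log(1+1/a),\qquad J=2B.
$$
We call $a$ *admissible* if $a\ge432B\rho$.

In the *online case*, we assume in addition that some sequential forecaster has log-loss regret at most $n\rho$ against $\mathcal F$ on every sequence of at most $n$ points. In that case we set $J=1$ instead.

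With $\Lambda=\log(e+1/\rho)$, the level $a_\rho=864\rho\Lambda$ is admissible, because it gives $B\le2\Lambda$. A finite class is in the online case whenever $n\rho\ge\log|\mathcal F|$, by the Bayesian mixture with uniform prior.

### 3.2 General statement

The *disagreement* between the two runs is
$$
W=\mathbb E\,D^2,\qquad D=\log\frac{p(Z)+a}{q(Z)+a}.
$$
Note that $|D|\le B-1$.

**Theorem 3.3.** *For every admissible $a$ and every $0<\lambda\le1/B$,*
$$
\mathrm{Test}(p^a)\le \mathrm{Train}+Ka+\lambda W+\frac{18J\rho}{\lambda}-\frac13\,\mathbb E\,\frac{a}{p(Z)+a}. \tag{2}
$$

The last term is needed only for dual ensembles. For a single model, nothing offsets $W$.

**Corollary 3.4.** *If $a$ is admissible and $Ka\le1$, then*
$$
\mathrm{Test}(p^a)\le\mathrm{Train}+Ka+19B\sqrt{J\rho}.
$$

*Proof.* We have $J\rho\le a/216\le1$ and $W\le B^2$. Take $\lambda=\sqrt{J\rho}/B$ in (2). ∎

**Remark 3.5.** Let $\mathcal F$ contain all binary classifiers with $h(1\mid x)\in\{b,2b\}$, where $b$ is small. Then $\mathrm{Sh}_n\le n\log(1+b)$, so we may take $\rho=b$.

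Suppose that the inputs are nonatomic and every label equals $1$. Maximum likelihood may predict $2b$ on the training set and $b$ elsewhere. Every unsmoothed ensemble of such models has gap $\log2$, although the loss is bounded. After smoothing, training and test losses still differ by about $b/(a+b)$. Adding this deviation to the worst-case price $a$ of smoothing gives at best $\sqrt b$. Theorem 5.1 gives $b$ up to logarithms, because smoothing helps at exactly the points where uniform convergence fails.

## 4 Coding the choice of training set

Pair each training point with a test point. A model that overfits reveals which point of each pair it was trained on, and can therefore compress $n$ fair coin flips. We turn this ability into an ability to compress labels, which the Shtarkov sum limits.

An *experiment* has private randomness and proceeds in rounds. In each round it chooses a finite list of inputs, using the labels seen so far. It then receives independent labels drawn from an unknown $h\in\mathcal F$. At the end it returns an element of a finite set. Let $N$ be the total number of labels received.

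The first lemma is a version of data processing and composition for Shtarkov sums (compare Issa et al., 2020), with a price for each label.

**Lemma 4.1.** *Every experiment with at most $2B$ rounds satisfies*
$$
\sum_\sigma\ \sup_{h\in\mathcal F}\ \mathbb E_h\!\left[e^{-\rho N}\mathbf 1\{\text{output}=\sigma\}\right]\le e^{Jn\rho}.
$$

*Proof.* A supremum of averages is at most the average of the suprema, so we may fix the private randomness. The output and $N$ are then functions of the transcript of labels.

By (1), the likelihood of a round with $k$ inputs $\mathbf x$ and labels $\mathbf y$ is at most $e^{(n+k)\rho}\nu_{\mathbf x}(\mathbf y)$. The product of the factors $\nu_{\mathbf x}(\mathbf y)$ over the rounds is a probability distribution $Q$ on transcripts. Thus, for every $h$,
$$
e^{-\rho N}\,\mathbb P_h(\text{transcript})\le e^{Jn\rho}\,Q(\text{transcript}).
$$
In the online case, define $Q$ by restarting the forecaster after every $n$ labels. The same inequality then holds with $J=1$. Summing over transcripts proves the lemma. ∎

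Next we estimate a smoothed log-probability using few labels and few rounds. The construction is a randomly truncated form of inverse binomial sampling (see van Opheusden et al., 2020).

**Lemma 4.2.** *For each point $z=(x,y)$ there is a procedure, called a probe, that uses at most $2B$ rounds and returns $U\in[0,B]$ and $V\in\{0,1\}$. For every $h$, with $t=h(z)$, it satisfies*
$$
\mathbb E_hU=\log(1+t/a),\qquad
\mathbb E_hV=\frac a{t+a},\qquad
\mathbb E_hN\le\frac3{t+a}.
$$

*Proof.* Let $\omega=1/(1+a)$. Draw a budget $M$ with $\mathbb P(M\ge k)=\omega^k$ for $k\ge0$, so that $\mathbb EM=1/a$. Set
$$
R=1+\lceil\log_2(1+1/a)\rceil\le2B.
$$
In round $j<R$, request $2^{j-1}$ labels at $x$, or the remaining budget if that is smaller. In round $R$, request the entire remaining budget. Stop after any round in which $y$ appears.

Let $T$ be the position of the first $y$ in an infinite sequence of labels at $x$. The probe learns whether $T\le M$, and if so it learns $T$. It returns
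$$
U=\mathbf 1\{T\le M\}\sum_{k\ge0}\frac{\omega^k}{T+k},
\qquad V=\mathbf 1\{T>M\}.
$$
The largest value of $U$ is $(1+a)\log(1+1/a)\le B$. Averaging over $M$ first gives
$$
\mathbb E_hU=\mathbb E_h\sum_{k\ge T}\frac{\omega^k}{k}
=\sum_{k\ge1}\frac{\omega^k}{k}\bigl(1-(1-t)^k\bigr)=\log(1+t/a).
$$
Also, $\mathbb E_hV=\mathbb E(1-t)^M=a/(t+a)$.

The doubling schedule ensures that
$$
N\le2\min(T,M)+M\,\mathbf 1\{T\ge2^{R-1}\}.
$$
Here $\mathbb E_h\min(T,M)=\sum_{k\ge1}(1-t)^{k-1}\omega^k=1/(t+a)$. Since $2^{R-1}-1\ge1/a$, the second term has expectation at most $e^{-t/a}/a\le1/(t+a)$. ∎

Fix a classifier $q$, an admissible $a$, and $0<\lambda\le1/B$. For $h\in\mathcal F$, define the following functions of $z$:
$$
D_h=\log\frac{h+a}{q+a},\qquad G_h=\frac a{h+a},
$$
$$
f_h=D_h-\frac23G_h+\frac\lambda2D_h^2,\qquad
o_h=\frac13G_h+\frac\lambda2D_h^2.
$$

**Proposition 4.3.** *Let $\eta=\lambda/18$. For any fixed pairs $(z_i,z_i'')_{i\le n}$ and independent uniform signs $\sigma_i$,*
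$$
\mathbb E_\sigma\sup_{h\in\mathcal F}
\exp\Bigl(\eta\sum_{i=1}^n\bigl[\sigma_i\bigl(f_h(z_i)-f_h(z_i'')\bigr)-o_h(z_i)-o_h(z_i'')\bigr]\Bigr)
\le e^{Jn\rho}.
$$

*Proof.* We use labels to simulate biased signs, in the manner of a Bernoulli factory (Keane and O'Brien, 1994).

Run two independent probes at a point $z$. The number $u=\log(1+q(z)/a)\in[0,B]$ is known, so we can form
$$
\widehat f(z)=(U_1-u)-\frac23V_1+\frac\lambda2(U_1-u)(U_2-u).
$$
By Lemma 4.2, $\mathbb E_h\widehat f(z)=f_h(z)$ and $|\widehat f(z)|\le3B$.

Treat the $n$ pairs independently and in parallel. With probability $6B\eta\le1/3$, compute $\widehat f(z_i)$ and $\widehat f(z_i'')$ and output a sign with conditional mean
$$
\frac{\widehat f(z_i)-\widehat f(z_i'')}{6B}.
$$
Otherwise, output a uniform sign without requesting labels. This defines an experiment with at most $2B$ rounds.

Fix $h$ and $i$. Write $f,D,G,o$ for the values at $z_i$, and $f'',D'',G'',o''$ for the values at $z_i''$. The $i$-th sign has mean $\eta(f-f'')$. By Lemma 4.2 and admissibility, the number $N_i$ of labels it uses satisfies
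$$
\rho\,\mathbb E_hN_i\le\frac{36B\eta\rho}{a}(G+G'')\le\frac\eta{12}(G+G'').
$$
Since $e^{-\rho N_i}\ge1-\rho N_i$,
$$
\mathbb E_h\bigl[e^{-\rho N_i}\mathbf 1\{i\text{-th sign}=\sigma_i\}\bigr]\ge\frac{1+\eta v_i}2,
\qquad
v_i=\sigma_i(f-f'')-\frac{G+G''}6. \tag{3}
$$

Using $\lambda|D|\le1$ and $\lambda|D''|\le1$, we have
$$
|v_i|\le\frac32(|D|+|D''|)+\frac56(G+G'').
$$
As $G,G''\le1$, it follows that $|\eta v_i|\le1/2$ and
$$
v_i^2\le9(D^2+D''^2)+3(G+G'').
$$
Therefore, using $\lambda\le1$,
$$
\log(1+\eta v_i)\ge\eta v_i-\eta^2v_i^2
\ge\eta\bigl[\sigma_i(f-f'')-o-o''\bigr].
$$

The pairs are independent under $\mathbb P_h$, so we may multiply the positive lower bounds (3) over $i$. Now take the supremum over $h$, sum over $\sigma$, and apply Lemma 4.1. ∎

*Proof of Theorem 3.3.* With $q=A(S',\xi')$, define
$$
\begin{aligned}
X(h)&=\sum_i\bigl[f_h(Z_i)-f_h(Z_i'')-o_h(Z_i)-o_h(Z_i'')\bigr]\\
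&=\sum_i\Bigl[D_h(Z_i)-G_h(Z_i)-D_h(Z_i'')-\lambda D_h(Z_i'')^2+\tfrac13G_h(Z_i'')\Bigr].
\end{aligned}
$$
Given $(S',\xi')$, swapping any of the pairs $(Z_i,Z_i'')$ preserves the law of the data. Proposition 4.3 and Jensen's inequality therefore give
$$
\mathbb EX(p)\le\mathbb E\sup_hX(h)\le18Jn\rho/\lambda.
$$
Exchanging the two runs shows that $\mathbb ED_p(Z)=0$. Hence
$$
\mathbb E\frac1n\sum_i(D_p-G_p)(Z_i)
\le\lambda W-\frac13\mathbb EG_p(Z)+\frac{18J\rho}\lambda. \tag{4}
$$

By exchangeability,
$$
\mathbb E\log(p(Z)+a)=\mathbb E\log(q(Z)+a)=\mathbb E\frac1n\sum_i\log(q(Z_i)+a).
$$
Moreover, $p/(p+a)=1-G_p\le e^{-G_p}$, so at every point
$$
-\log(q+a)=D_p-\log(p+a)\le D_p-G_p-\log p.
$$
Together with $\log(1+Ka)\le Ka$, these facts yield
$$
\mathrm{Test}(p^a)\le Ka+\mathrm{Train}+\mathbb E\frac1n\sum_i(D_p-G_p)(Z_i).
$$
Substituting (4) proves (2). ∎

## 5 Ensembles and the generalization gap

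The two ensembles are
$$
g_{\rm primal}=\frac{p^a+q^a}2,
\qquad
g_{\rm dual}(y\mid x)\propto\sqrt{p^a(y\mid x)\,q^a(y\mid x)}.
$$
The loss is convex both in the probabilities and in the logits. Our upper bounds on the test loss therefore extend to larger ensembles by averaging over pairs of members.

### 5.1 Primal ensembling

We will use the inequality $\log\cosh u\ge u^2/(2+|u|)$. To check it, note that both sides vanish at zero. For $u\ge0$, the inequality between their derivatives reduces to $(2+u)^2\le2(e^{2u}+1)$, which follows from the power series of $e^{2u}$.

Since $|D|\le B-1$ and $B\ge1$, we obtain
$$
\mathrm{Test}(g_{\rm primal})
=\mathrm{Test}(p^a)-\mathbb E\log\cosh(D/2)
\le\mathrm{Test}(p^a)-\frac W{8B}. \tag{5}
$$

**Theorem 5.1.** *For every class, algorithm and exchangeable distribution, and every admissible $a$,*
$$
\mathrm{Test}(g_{\rm primal})\le\mathrm{Train}+Ka+144BJ\rho.
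$$
*In particular, with $a=a_\rho$ and $\Lambda=\log(e+1/\rho)$,*
$$
\mathrm{Test}(g_{\rm primal})\le\mathrm{Train}+C\rho\Lambda(K+\Lambda).
$$
*In the online case, the last term improves to $CK\rho\Lambda$.*

*Proof.* Combine (5) with (2) at $\lambda=1/(8B)$. ∎

Every bound on a Shtarkov sum thus becomes a risk bound under arbitrary misspecification. For example, fix $K$ and $0<s\le2$. Suppose that, on any $n$ inputs, the class has an $\varepsilon$-cover of size $\exp(O(\varepsilon^{-s}))$ in the supremum distance between square roots of probabilities. Then $\mathrm{Sh}_n=\widetilde O(n^{s/(s+2)})$ (Jia et al., 2025, Theorem 1 and its corollary). Two maximum likelihood fits therefore achieve excess risk $\widetilde O(n^{-2/(s+2)})$ for every data distribution.

Deep ensembles usually share their training set. Their rate is governed by the ratio of a conditional variance to a total variance.

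**Corollary 5.2.** *Let the data be i.i.d., let $a$ be admissible, and let $p'=A(S,\xi')$ differ from $p$ only in its seed. Suppose that, for some $0<\tau\le1$,*
$$
\mathbb E\operatorname{Var}\bigl(\ell(p^a,Z)\mid S,Z\bigr)
\ge\tau\,\mathbb E\operatorname{Var}\bigl(\ell(p^a,Z)\mid Z\bigr).
$$
*Then*
$$
\mathrm{Test}\Bigl(\frac{p^a+(p')^a}2\Bigr)\le\mathrm{Train}+Ka+\frac{144BJ\rho}{\tau}.
$$

*Proof.* The disagreement between $p$ and $p'$ is twice the left side of the hypothesis, so it is at least $\tau W$. Apply (5) to this pair, and take $\lambda=\tau/(8B)$ in (2). ∎

**Remark 5.3.** The factor $K$ and one logarithm are each necessary for this ensemble, even in the online case.

For the factor $K$, fix $0<\beta\le1$. At each input, let the class allow either the uniform prediction or $(1+\beta,1-\beta,1,\dots,1)/K$. We may take $\rho=\beta/K$. With nonatomic inputs and all labels equal to $1$, maximum likelihood may predict uniformly at unseen inputs. The gap is then $\log(1+K\rho)$ for every $a$.

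For the logarithm, take all deterministic binary classifiers on $d+1$ inputs, where $1\le d\le n$, so that $\rho\asymp d/n$. Give $d$ of the inputs mass $1/(2n)$ each, and use deterministic labels. Maximum likelihood may err at every unseen input, and both members miss a given light input with probability at least $1/4$. With $u=a/(1+2a)$, the gap is at least
$$
\frac u2+\frac d{8n}\log\frac1u\ \ge\ \frac d{8n}\log\frac{4n}d.
$$
Thus the online bound in Theorem 5.1 is sharp up to constants for fixed $K$.

### 5.2 Dual ensembling

Dual ensembling gains little when the members disagree about a label that both find unlikely. Smoothing gains the most at these labels, and balancing the two effects gives an intermediate rate.

**Theorem 5.4.** *If $a$ is admissible and $Ka\le1$, then*
$$
\mathrm{Test}(g_{\rm dual})\le\mathrm{Train}+Ka+\frac{90BJ\rho}{\sqrt a}.
$$
*For fixed $K$ and small $\rho$, the choice $a=\rho^{2/3}$ gives a gap of $O(\rho^{2/3}\Lambda^2)$.*

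*Proof.* Let $x$ be the input of $Z$, and let $\mu=\min(p(Z),q(Z))+a$. We have $\mathrm{Test}(g_{\rm dual})=\mathrm{Test}(p^a)-\mathbb E\Gamma$, where
$$
\Gamma=-\log\sum_y\sqrt{p^a(y\mid x)\,q^a(y\mid x)}.
$$
Using $-\log u\ge1-u$ and keeping only the observed label in the resulting Hellinger distance,
$$
\Gamma\ge\frac12\Bigl(\sqrt{p^a(Z)}-\sqrt{q^a(Z)}\Bigr)^2
=\frac{\mu\,(e^{|D|/2}-1)^2}{2(1+Ka)}\ge\frac{\mu D^2}{16}.
$$
By symmetry between the runs, $\mathbb E[a/(p(Z)+a)]\ge\mathbb E[a/(2\mu)]$. Finally,
$$
\frac{\mu D^2}{16}+\frac a{6\mu}\ge|D|\sqrt{\frac a{24}}\ge\frac{\sqrt a}{5B}\,D^2.
$$
Hence $\mathbb E\Gamma$ and the last term of (2) together cancel $\lambda W$ when $\lambda=\sqrt a/(5B)$. ∎

The matching lower bound allows much more freedom. For a finite binary class, call $g$ a *general dual ensemble* if
$$
\operatorname{logit}g=\sum_{h\in\mathcal F}\theta_h\operatorname{logit}h^a.
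$$
The probability vector $\theta$ and the level $a\in[0,\infty]$ may depend arbitrarily on the data and seeds. Here $h^\infty$ is uniform. Following Gupta et al. (2022), write $\mathcal Eg\propto\exp(\mathbb E\log g)$ for the central prediction.

**Theorem 5.5.** *Let $1\le d\le m$ and $r=d/m$. In each case below there is a class of $2^d$ binary classifiers such that every procedure of the stated type, given $m$ i.i.d. points, satisfies the stated bound for some distribution.*

1. *If $g=h^a$, with $h\in\mathcal F$ and $a$ chosen from the data, then $\mathbb EL(g)-\min_{\mathcal F}L\ge c\,r^{1/2}$.*
2. *If $g$ is a general dual ensemble, then $\mathbb EL(g)-\min_{\mathcal F}L\ge c\,r^{2/3}$.*
3. *If $g$ is a general dual ensemble with a fixed level $a\in[r,72^{-2}]$, then $L(\mathcal Eg)-\min_{\mathcal F}L\ge c\,r/\sqrt a$. In this case the class may depend on $a$.*

The first part is the classical lower bound for selection, extended to allow smoothing. Taking $m=2n$ and $\rho=d/n$, the first two parts show that the exponents in Corollary 3.4 and Theorem 5.4 are sharp.

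### 5.3 Bias reduction

For i.i.d. data, the bias-variance decomposition reads
$$
\mathbb EL(g)=L_{\rm Bayes}
+\underbrace{L(\mathcal Eg)-L_{\rm Bayes}}_{\mathrm{Bias}(g)}
+\mathbb E\,\mathrm{KL}(\mathcal Eg\,\|\,g).
$$
Let $\mathrm{Approx}=\inf_{\mathcal F}L-L_{\rm Bayes}$ be the approximation error of the class.

**Corollary 5.6.** *Let the data be i.i.d., and let $A$ maximize the likelihood.*

1. *For every admissible $a$,*
$$
\mathrm{Bias}(g_{\rm primal})\le\mathrm{Approx}-\frac W{16B}+Ka+288BJ\rho.
$$
2. *Let $\rho=d/n$ be sufficiently small, and let $a=a_\rho$. There is a class of $2^d$ binary classifiers such that, for every such $A$, some distribution satisfies*
$$
\mathrm{Bias}(p^a)=\mathrm{Bias}(g_{\rm dual})\ge\mathrm{Approx}+c\sqrt{\rho/\Lambda},
$$
$$
\mathrm{Bias}(g_{\rm primal})\le\mathrm{Approx}+C\rho\Lambda.
$$

*Proof.* For the first part, combine (5) with (2) at $\lambda=1/(16B)$. Then use $\mathrm{Train}\le\inf_{\mathcal F}L$ and the nonnegativity of the variance.

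For the second part, $p^a$ and $g_{\rm dual}$ have the same expected logits, and hence the same bias. Apply the third part of Theorem 5.5 to $p^a$, with $m=n$. The upper bound follows from the first part of this corollary with $J=1$. ∎

**Remark 5.7.** If $\mathcal Ep\in\mathcal F$, then $\mathrm{Approx}\le\mathrm{Bias}(p)$. This holds, for example, for softmax regression over a compact convex set of weights. For such classes, smoothed primal ensembling never raises the bias of maximum likelihood by more than $\widetilde O(K\rho)$. It lowers the bias once the disagreement exceeds that order.

## 6 Optimality for every class

The preceding lower bounds use specially chosen classes. We now show that primal ensembling is nearly optimal for each class, and that $\rho$ need not be known.

A learner sees the first $m-1$ of $m$ exchangeable points. Its *excess loss* is
$$
\mathbb E\,\ell(g,Z_m)-\mathbb E\inf_{h\in\mathcal F}\frac1m\sum_{i=1}^m\ell(h,Z_i),
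$$
where we consider only distributions for which the second term is finite. For i.i.d. data, this quantity is at least the usual excess risk. Let $\mathfrak M_m(\mathcal F)$ be its minimax value over all learners, with the worst case taken over exchangeable distributions.

The *tuned ensemble* is defined as follows. Put $n=\lfloor m/3\rfloor$, and divide the last $3n$ points into $S,S',S''$, so that $Z_n''$ is the test point. Fit $p$ and $q$ by maximum likelihood, and set
$$
g_\alpha=(1-\alpha)\frac{p+q}2+\frac\alpha K.
$$
Starting from the uniform prior on $[0,1]$, let $\alpha_i$ be the posterior mean of $\alpha$ after observing $Z_1'',\dots,Z_{i-1}''$. Output $g_{\bar\alpha}$, where $\bar\alpha=\frac1n\sum_i\alpha_i$. The class enters only through the two fits. Let $\mathfrak E_m(\mathcal F)$ be the worst-case excess loss of this procedure.

**Theorem 6.1.** *For every class $\mathcal F$ and every $m\ge2K$,*
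$$
\frac{\mathrm{Sh}_m}{m(1+\log m)}-\frac{4K}m
\ \le\ \mathfrak M_m(\mathcal F)\ \le\ \mathfrak E_m(\mathcal F)
\ \le\ C(K+\log m)(\log m)\,\frac{\mathrm{Sh}_m+1}m.
$$
*Consequently,*
$$
\mathfrak E_m(\mathcal F)\le C(K+\log m)(\log m)^2\Bigl(\mathfrak M_m(\mathcal F)+\frac{5K}m\Bigr).
$$

*Proof of the upper bound.* We use the universal portfolio argument of Cover (1991). For every $\alpha\in[0,1]$ and $0\le k\le n$,
$$
\int_0^1u^k(1-u)^{n-k}\,du=\frac1{(n+1)\binom nk}\ge\frac{\alpha^k(1-\alpha)^{n-k}}{n+1}.
$$
Expanding the likelihood in these monomials gives
$$
\prod_ig_{\alpha_i}(Z_i'')=\int_0^1\prod_ig_u(Z_i'')\,du\ge\frac1{n+1}\prod_ig_\alpha(Z_i'').
$$
By convexity and exchangeability, every fixed $\alpha$ therefore satisfies
$$
\mathbb E\,\ell(g_{\bar\alpha},Z_n'')
\le\frac1n\sum_i\mathbb E\,\ell(g_{\alpha_i},Z_i'')
\le\mathrm{Test}(g_\alpha)+\frac{\log(n+1)}n.
$$
Take $\rho=(\mathrm{Sh}_n+1)/n$ and $\alpha=Ka_\rho/(1+Ka_\rho)$, and apply Theorem 5.1. Here $\Lambda\le C\log m$ and $\rho\le5(\mathrm{Sh}_m+1)/m$.

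Finally, given the unordered sample, $S$ is a uniformly random subsample. Hence $\mathrm{Train}$ is at most the expected smallest average loss on all $m$ points. ∎

## 7 Conclusion and Future Work

Primal and dual ensembling have different statistical rates. The gain from averaging probabilities is comparable to the disagreement that drives overfitting, and it cancels that overfitting down to the compression cost of the class. Averaging logits misses the disagreement at unlikely labels, and leaves a bias that additional members cannot remove. This gives a precise form to the hypothesis of Gupta et al. (2022).

The results have limits. They hold in expectation. The optimality for each class is proved over exchangeable distributions, and we do not claim it over i.i.d. distributions alone. Outside the online case, we do not know whether the second logarithm in Theorem 5.1 is needed. The bounds are also uninformative for classes that can fit arbitrary labels with certainty. Extending Theorem 3.3 to the part of such a class that an algorithm typically reaches would be a step toward overparameterized networks.

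## A Proofs

### A.1 Single models and dual ensembles

*Proof of Theorem 5.5.* We use one construction, with positive parameters
$$
b\le1/8,\qquad w\le1/2,\qquad\gamma\le1/2,\qquad w\gamma^2\le r/16.
$$
The inputs are $x_0$ and the pairs $(j,u)\in[d]\times\{\pm1\}$. The labels are $0$ and $1$. For $s\in\{\pm1\}^d$, define
$$
h_s(1\mid x_0)=0,\qquad
h_s(1\mid j,u)=\begin{cases}4b,&u=s_j,\\ b,&u=-s_j.\end{cases}
$$
The distribution $P_s$ puts mass $1-w$ on the input $x_0$, with label $0$. It puts mass $w(1+\gamma us_j)/(2d)$ on the input $(j,u)$, with label $1$.

**The signs cannot be identified.** Let $e_j(s)$ be the total weight that the procedure assigns to members whose $j$-th sign is $-s_j$. Let $\bar e(s)$ be the average of $e_j(s)$ over $j$.

If $s$ and $s'$ differ only at $j$, then $e_j(s)+e_j(s')=1$ and
$$
\mathrm{KL}(P_s^m\|P_{s'}^m)=\frac{mw\gamma}d\log\frac{1+\gamma}{1-\gamma}\le\frac{8w\gamma^2}{3r}\le\frac16.
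$$
By Pinsker's inequality, the total variation distance is at most $1/3$. Hence $\mathbb E_se_j(s)+\mathbb E_{s'}e_j(s')\ge2/3$. Averaging over $j$ and $s$, we find an $s$ with $\mathbb E_s\bar e(s)\ge1/3$. Fix this $s$.

**The cost of wrong signs.** For $\beta\in\{b,4b\}$ and finite $a$, a smoothed member has logit
$$
\log\frac{\beta+a}{1-\beta+a}\le\log\beta+\frac ab+8b.
$$
The loss at label $1$ is at least the negative of the logit. If the members predicting $4b$ at an input have total weight $\vartheta$, the ensemble's loss there is thus at least
$$
\log(1/b)-\vartheta\log4-a/b-8b.
$$
Conditionally on $j$, the mean of $\vartheta$ under $P_s$ is $(1+\gamma)/2-\gamma e_j(s)$. The corresponding mean loss of $h_s$ is $\log(1/b)-\frac{1+\gamma}2\log4$. Adding the loss at $x_0$ gives
$$
L(g)-L(h_s)\ge(1-w)\log\frac{1+2a}{1+a}
+w\Bigl(\gamma\bar e(s)\log4-\frac ab-8b\Bigr). \tag{6}
$$
For a single smoothed model, the loss is directly at least $-\log\beta-a/b$. In that case (6) holds without the term $8b$.

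**Smoothing does not help when $w\le b/6$.** If $a\le1$, the first term of (6) is at least $a/6\ge wa/b$.

If $a\in(1,\infty]$, then $L(g)\ge\frac12\log\frac32$, whereas $L(h_s)\le w\log(1/b)\le1/(6e)$. The difference exceeds $0.14$, which is larger than $w\gamma\log4$.

Thus, for every $a$,
$$
L(g)-L(h_s)\ge w\bigl(\gamma\bar e(s)\log4-8b\bigr), \tag{7}
$$
again without the term $8b$ for a single model.

**Choice of parameters.** We use $\mathbb E_s\bar e(s)\log4\ge0.46$ and $L(h_s)\ge\min_{\mathcal F}L$.

1. Take $b=1/8$, $w=1/48$ and $\gamma=\sqrt r/2$. By (7), a single model has expected excess risk at least $0.46w\gamma\ge c\sqrt r$.

2. Take $\gamma=r^{1/3}/2$, $b=\gamma/32$ and $w=b/6$. By (7), the expected excess risk is at least $0.21w\gamma\ge cr^{2/3}$.

3. Take $b=\sqrt a$, $\gamma=36\sqrt a$ and $w=r/(16\gamma^2)$. Since $a$ is fixed, $\mathcal Eg$ is the dual ensemble with weights $\mathbb E_s\theta$. Applying (6) to it gives
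$$
L(\mathcal Eg)-L(h_s)\ge w(0.46\gamma-9\sqrt a)=0.21w\gamma\ge cr/\sqrt a.
$$

Each choice satisfies the constraints at the start of the proof. ∎

### A.2 Arbitrary classes

*Proof of the lower bound in Theorem 6.1.* Write $H$ for entropy, and let $\kappa_m=\sum_{j\le m}1/j$.

**Restricting the class.** Fix an input $x_0$. Partition $\mathcal F$ according to the integers $k_y=\lfloor m\,h(y\mid x_0)\rfloor$. There are at most $(m+1)^K$ parts.

Choose $m$ inputs $\mathbf x$ with $\log\Sigma(\mathbf x)\ge\mathrm{Sh}_m-1$. The Shtarkov sum of a union is at most the sum of the Shtarkov sums of its parts. Hence some part $\mathcal F'$ has Shtarkov sum $e^s$ on $\mathbf x$, where
$$
s\ge\mathrm{Sh}_m-1-K\log(m+1).
$$
For this part, let $\pi(y)=k_y/\sum_{y'}k_{y'}$. Since $\sum_yk_y>m-K$ and $m\ge2K$, every $h\in\mathcal F'$ satisfies
$$
h(y\mid x_0)\ge(1-K/m)\,\pi(y)\ge e^{-2K/m}\,\pi(y). \tag{8}
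$$

**Finding a hard sample size.** Label $\mathbf x$ using the normalized maximum likelihood distribution $\nu$ of $\mathcal F'$. Permute the labeled points uniformly at random, obtaining an exchangeable sequence $Z_i=(X_i,Y_i)$. Define
$$
u_j=H(Y_j\mid X_j,Z_1,\dots,Z_{j-1}),
\qquad
v_j=\mathbb E\inf_{h\in\mathcal F'}\frac1j\sum_{i\le j}\ell(h,Z_i).
$$
Exchangeability gives $v_j\le v_m<\infty$. Revealing the permutation can only reduce conditional entropy, so the chain rule gives
$$
\sum_{j=1}^mu_j\ge H(\nu)=s+mv_m.
$$
Therefore $\sum_j(u_j-v_j)\ge s$, and some $j$ satisfies
$$
j(u_j-v_j)\ge s/\kappa_m.
$$

**Padding to size $m$.** Keep $Z_1,\dots,Z_j$. Add $m-j$ points at $x_0$, with independent labels drawn from $\pi$, and shuffle all $m$ points uniformly. The resulting sequence is exchangeable.

Even a learner that is told which points were added has expected loss at least
$$
\frac jm\,u_j+\Bigl(1-\frac jm\Bigr)H(\pi)
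$$
on the last point. By (8), the expected smallest average loss in $\mathcal F$ is at most
$$
\frac jm\,v_j+\Bigl(1-\frac jm\Bigr)\Bigl(H(\pi)+\frac{2K}m\Bigr).
$$
The excess loss of every learner is therefore at least $s/(m\kappa_m)-2K/m$. Since $\max\{1,\log(m+1)\}\le\kappa_m\le1+\log m$, this is at least
$$
\frac{\mathrm{Sh}_m}{m(1+\log m)}-\frac{4K}m.
$$
∎
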